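\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}

\title{The minimal order of integral Lyapunov functions for attractors of one-dimensional reaction-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider scalar reaction-diffusion equations on an interval, with Dirichlet conditions, a smooth dissipative nonlinearity and a sufficiently regular disturbance profile. We prove that, on arbitrarily large bounded sets of smooth states, the global attractor $\Theta$ has an input-to-state Lyapunov function of the form $\int L(\zeta,y,y',\dots,y^{(k)})\d\zeta$ if and only if $k\ge\dim\Theta$. The equilibria need not be hyperbolic.
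\end{abstract}

\section{Introduction}

The subject of this paper is the disturbed reaction-diffusion equation
\begin{align}\label{eq:rd}
\begin{split}
\partial_t y(t,\zeta)&=y''(t,\zeta)+g(y(t,\zeta))+h(\zeta)u(t)\qquad(\zeta\in\Omega)\\
y(t,\zeta)&=0\qquad(\zeta\in\partial\Omega)
\end{split}
\end{align}
on $\Omega:=(0,\pi)$. Here $g$ is smooth and dissipative (Condition~\ref{cond}), $h\in X:=L^2(\Omega)$, and $u$ is a bounded scalar disturbance. For $u=0$ there is a global attractor $\Theta\subset X$. Dashkovskiy, Kapustyan and Schmid~\cite{DKS} proved, in every space dimension, that such equations are locally input-to-state stable w.r.t.~$\Theta$. Their Lyapunov function is built from suprema over the whole future of a state. The Lyapunov functions commonly used for equilibria (see~\cite{MP}, \cite{ZZ}) are of a different kind: they are integral functionals
\begin{align}\label{eq:V}
V(y)=\int_\Omega L\big(\zeta,y(\zeta),y'(\zeta),\dots,y^{(k)}(\zeta)\big)\d\zeta,
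\end{align}
usually of order $k=0$ or $k=1$. We ask whether an attractor with more than one point has a Lyapunov function of this kind and, if so, how many derivatives it must contain.
\smallskip

Our answer is that the minimal order is exactly the topological dimension $n:=\dim\Theta$. For every large $R$ we construct a smooth integrand $L\ge0$ of order $n$ such that $V$ vanishes on $\Theta$ and
\begin{align}\label{eq:intro}
V(y)\ge\psi(\norm{y}_\Theta),\qquad DV(y)\big[y''+g(y)+hu\big]\le-V(y)+\norm{h}_{W^{n,1}}|u|
\end{align}
for some $\psi\in\mathcal K_\infty$. These estimates hold for all $h\in W^{n,1}(\Omega)$, all $u\in\R$, and all $y$ in the set $B_{n,R}$ of smooth states of size at most $R$ defined in~\eqref{eq:B}. For $k<n$, no functional~\eqref{eq:V} with continuous integrand that vanishes on $\Theta$ can satisfy even the first estimate on $B_{k,R}$ (Theorem~\ref{thm:main}). For the Chafee--Infante nonlinearity $g(r)=\lambda r-r^3$ with $m^2<\lambda<(m+1)^2$, for example, the attractor has dimension $m$~\cite{Henry}, so precisely $m$ derivatives are needed.

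The construction rests on a pointwise description of the attractor (Theorem~\ref{thm:pointwise}). We find continuous functions $c_0,c_1,\dots$ such that $y\in W^{n,\infty}(\Omega)$ lies in $\Theta$ if and only if
\begin{align}\label{eq:constraints}
c_k\big(\zeta,y(\zeta),\dots,y^{(k)}(\zeta)\big)=0\qquad(k=0,\dots,n\text{ and almost every }\zeta\in\Omega).
\end{align}
Each $c_k$ obeys a maximum principle along undisturbed solutions with $|y|\le R$. The constraint of order $0$ is the familiar statement that $\Theta$ lies between the extremal equilibria. The others are higher-order versions of it, and the first $n+1$ of them single out $\Theta$.
\smallskip

We are not aware of earlier integral Lyapunov functions for non-singleton attractors, or of lower bounds on their order. The converse theorems of~\cite{MW} and~\cite{BM} concern abstract systems, where there is no spatial structure to preserve. The asymptotic gain result of~\cite{SKD} is proved without Lyapunov functions. The energy and its generalizations~\cite{Ze}, \cite{LF} have order $1$, but they decrease strictly along heteroclinic orbits and so cannot vanish on an attractor that contains one.

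The closest results on the geometry of $\Theta$ are those of Jolly~\cite{Jo}, Brunovsk\'y~\cite{Br} and Rocha~\cite{Ro}, who use zero numbers to represent $\Theta$ as a graph over a space of low dimension. Lemma~\ref{lm:dim} is a version of their results that needs no assumption on the equilibria. The idea of deriving differential inequalities from intersection comparison with a family of tangent solutions comes from Galaktionov's theory of sign-invariants~\cite{Ga}. Our families consist of solutions with prescribed growth in backward time; such solutions were studied for the Navier--Stokes equations in~\cite{CFKM}. The final summation over shrinking neighborhoods follows~\cite{Henry} and~\cite{DKS}.
\smallskip

We use the following notation. Primes are $\zeta$-derivatives, except on functions of one other variable such as $g$. The norm of $X$ is $\norm{\cdot}$, and $\norm{y}_\Theta:=\inf_{\theta\in\Theta}\norm{y-\theta}$. We put $\norm{f}_{W^{n,1}}:=\sum_{l\le n}\|f^{(l)}\|_{L^1}$, and $\mathcal K_\infty$ is the class of homeomorphisms of $[0,\infty)$. The $k$-jet of $y$ is $j^ky:=(y,y',\dots,y^{(k)})$, and $\xi=(\xi_0,\dots,\xi_k)$ is the corresponding variable. Finally,
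\begin{align}\label{eq:B}
\begin{split}
K_{k,R}&:=\big\{(\zeta,\xi)\in\Omega\times\R^{k+1}:|\xi_0|\le R\sin\zeta\text{ and }|\xi_l|\le R\text{ for }1\le l\le k\big\},\\
B_{k,R}&:=\big\{y\in C^\infty(\ol\Omega):(\zeta,j^ky(\zeta))\in K_{k,R}\text{ for all }\zeta\in\Omega\big\}.
\end{split}
\end{align}
Every set of smooth functions that vanish on $\partial\Omega$ and are uniformly bounded in $C^{\max\{k,1\}}$ is contained in some $B_{k,R}$.

\section{Some preliminaries}

This section introduces the comparison solutions on which everything else is based. The following condition is in force throughout. It is the one from~\cite{DKS}, restricted to an interval and to smooth nonlinearities.

\begin{cond}\label{cond}
$\Omega=(0,\pi)$, $g\in C^\infty(\R,\R)$, and there are $p\ge2$ and $\alpha_1,\alpha_2,\kappa,\lambda>0$ with
\begin{align*}
-\kappa-\alpha_1|r|^p\le g(r)r\le\kappa-\alpha_2|r|^p\qquad\text{and}\qquad g'(r)\le\lambda\qquad(r\in\R).
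\end{align*}
\end{cond}

The attractor consists of the values of those undisturbed solutions that are defined and bounded in $X$ for all $t\in\R$~\cite{Robinson}. Fix $R_1>0$ with $g(r)r\le0$ for $|r|\ge R_1$. Testing with $(\pm y-R_1)_+$ and using Poincar\'e's inequality shows that all such solutions satisfy $|y|\le R_1$.

Now fix $R\ge R_1$, and multiply $g$ by a smooth compactly supported cutoff that takes values in $[0,1]$ and equals $1$ on $[-R,R]$. By the same test, this does not change the bounded complete solutions. Nor does it change $g(y)$ when $|y|\le R$. Our theorems involve $g$ only through these objects, so \emph{in all lemmas and proofs $g$ denotes the cut-off function}, $g\in C_c^\infty(\R)$.
\smallskip

We say that $f\in C(\ol\Omega)$ has an \emph{$m$-alternation} if there are $\zeta_1<\dots<\zeta_m$ in $\Omega$ with $(-1)^{i-1}f(\zeta_i)>0$ for all $i$. The number of strict sign changes of $f$ in $\Omega$ is denoted by $z(f)$. The next lemma collects the classical Sturm properties; see~\cite{Ma}, \cite{An}, \cite{Ch}.

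\begin{lm}\label{lm:sturm}
Let $w$ be continuous on $[t_0,t_1]\times\ol\Omega$ with $w(t_0)\not\equiv0$. Suppose that $\partial_tw=w''+qw$ for $t>t_0$, where $q$ is bounded and $w,q$ are smooth for $t>t_0$. Suppose also that on $[t_0,t_1]\times\partial\Omega$ the function $w$ vanishes either everywhere or nowhere. Then the following hold for $t_0\le\tau<t\le t_1$.
\begin{itemize}
\item[(i)] If $w(t)$ has an $m$-alternation, so has $w(\tau)$. In particular, $z(w(t))\le z(w(\tau))$.
\item[(ii)] The number of zeros of $w(t)$ in $\Omega$, counted with multiplicity, is finite and at most $z(w(\tau))$.
\item[(iii)] For all $t$ outside a countable set, all zeros of $w(t)$ in $\ol\Omega$ are simple.
\end{itemize}
\end{lm}

Part (ii) expresses that zeros have finite order and that a zero of order $m$ arises from the collision of $m$ sign changes, as for the heat polynomial of degree $m$.
\smallskip

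Fix $k\in\N_0$ and put $\omega:=k+1/2$. For $b=(a,c)\in\R^k\times\R$, consider the solution
\begin{align*}
\Psi_b(t,\zeta):=\sum_{l=1}^ka_l\,\e^{-l^2t}\sin l\zeta+c\,\e^{-\omega^2t}\cos(\omega\zeta-\pi/4)
\end{align*}
of the heat equation. We write $c(b):=c$. The cosine has exactly $k$ zeros in $\ol\Omega$, all simple and interior, and
\begin{align}\label{eq:parity}
\Psi_b(t,0)=(-1)^k\Psi_b(t,\pi)=c\,\e^{-\omega^2t}/\sqrt2.
\end{align}
As $t\to-\infty$, the nonzero term of highest frequency dominates in $C^1(\ol\Omega)$. So Lemma~\ref{lm:sturm}(i) yields, for $b\ne0$ and all $t$,
\begin{align}\label{eq:zPsi}
z(\Psi_b(t))\le k,\qquad\text{and}\qquad z(\Psi_b(t))\le k-1\quad\text{if }c(b)=0.
\end{align}
Time shifts act on the parameter by $\Psi_b(\tau+\cdot)=\Psi_{T_\tau b}$, where $T_\tau b:=((a_l\e^{-l^2\tau})_l,c\,\e^{-\omega^2\tau})$.

For $s\in(0,\infty]$, a \emph{$b$-solution of age $s$} is a continuous solution of
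\begin{align*}
y(t)=\Psi_b(t)+\int_{-s}^t\e^{(t-\tau)\Delta}g(y(\tau))\d\tau\qquad(t>-s),
\end{align*}
where $\Delta$ is the Dirichlet Laplacian. It solves $\partial_ty=y''+g(y)$ with the boundary values of $\Psi_b$. Since $g\in C_c^\infty$, standard parabolic theory~\cite{Henry} gives the following facts.
\begin{itemize}
\item[(P1)] There is a constant $M$, depending only on $g$, with $\norm{y(t)-\Psi_b(t)}_{C^1}\le M$ for all $t>-s$.
\item[(P2)] For $s<\infty$ there is exactly one $b$-solution $\Phi^s_b$ of age $s$. It is smooth in $(s,b,t,\zeta)$ for $t>-s$, and $\Phi_b^s(t)=\Phi^{s+t}_{T_tb}(0)$.
\item[(P3)] Let $y_i$ be $b_i$-solutions of ages $s_i\in(0,\infty]$, with $s_i\to\infty$ and $b_i\to b$. Then a subsequence converges in $C^\infty_{\mathrm{loc}}(\R\times\ol\Omega)$ to a $b$-solution of infinite age.
\end{itemize}
Solutions of infinite age need not be determined by $b$. Indeed, for $b=0$ they are exactly the bounded complete solutions. In particular, $\Theta$ is compact in every $C^m(\ol\Omega)$.

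Our first observation is that a single $k$-jet of an old solution almost determines $c(b)$.

\begin{lm}\label{lm:contact}
There is a constant $C_*$ with the following property. Let $s\in[1,\infty)$, and let $y$ and $\tilde y$ be a $b$-solution and a $\tilde b$-solution of ages at least $s$. If $j^ky(0,\zeta)=j^k\tilde y(0,\zeta)$ for some $\zeta\in\Omega$, then $|c(b)-c(\tilde b)|\le C_*\e^{-\omega^2s}$.
\end{lm}

\begin{proof}
We first find $C_*$ such that, for every $e\in\R^{k+1}$ with $|c(e)|>C_*$, some $\tau\in(0,1)$ has this property: $z(f)\le k$ for every $f$ that agrees with $\Psi_e(\tau)$ on $\partial\Omega$ and satisfies $\norm{f-\Psi_e(\tau)}_{C^1}\le2M$.

Otherwise there are counterexamples $e_i$ with $|c(e_i)|\to\infty$ and $e_i/|e_i|\to e$. Choose $\tau\in(0,1)$ such that all zeros of $\Psi_e(\tau)$ in $\ol\Omega$ are simple. By~\eqref{eq:parity} and~\eqref{eq:zPsi} there are at most $k+1$ of them. Let $f_i$ be a function as above for $e_i$ and $\tau$, with $z(f_i)>k$. Then $f_i/|e_i|\to\Psi_e(\tau)$ in $C^1$, so eventually $z(f_i)=k+1$. But $f_i(0)=(-1)^kf_i(\pi)\ne0$, so $z(f_i)$ has the parity of $k$. This is a contradiction.

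Now suppose that $|c(b)-c(\tilde b)|>C_*\e^{-\omega^2s}$. Apply the above to $e:=T_{-s}(b-\tilde b)$. By (P1), we get $z((y-\tilde y)(\tau-s))\le k$ for some $\tau\in(0,1)$. By Lemma~\ref{lm:sturm}(ii), $(y-\tilde y)(0)$ then has no zero of multiplicity $k+1$ or more in $\Omega$.
\end{proof}

Next we show that large solutions have large jets. This does not follow from (P1), because $g(y)$ has large derivatives where a large solution changes sign. We use a scaling argument in the spirit of~\cite{Si}. Put $Q_r:=[-r^2,0]\times[-r,r]$.

We recall Liouville's theorem for the heat equation. A solution on $(-\infty,0]\times\R$ which is $O(r^\gamma)$ on $Q_r$ as $r\to\infty$ is a polynomial of parabolic degree at most $\gamma$. Such a polynomial is determined by its values at $t=0$.

\begin{lm}\label{lm:blowup}
Let $y_i$ be smooth solutions of $\partial_ty=y''+\lambda_ig(y)$ on some $Q_{r_0}$, with $\lambda_i\in[0,1]$. Suppose that $N_i\to\infty$ and that $y_i/N_i$ converges uniformly to a smooth function $v$ with $j^kv(0,0)\ne0$. Then $|j^ky_i(0,0)|\to\infty$.
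\end{lm}

\begin{proof}
We pass to subsequences without comment. Assume that $|j^ky_i(0,0)|\le A/2$ for some $A\ge1$. Put $m_i(r):=\max_{Q_r}|y_i|$ and $\gamma:=k+1/2$. For large $i$, the function $(m_i(r)-A)/r^\gamma$ is positive at $r_0$ and negative near $0$, so it attains its maximum at some $r_i\in(0,r_0]$. Since $r^{-\gamma}\max_{Q_r}|v|\to\infty$ as $r\to0$, this maximum divided by $N_i$ tends to infinity. As $m_i=O(N_i)$, it follows that $r_i\to0$.

Put $\mu_i:=m_i(r_i)>A$ and $v_i(t,\zeta):=y_i(r_i^2t,r_i\zeta)/\mu_i$. Then
\begin{align*}
\max_{Q_1}|v_i|=1,\qquad\max_{Q_r}|v_i|\le A/\mu_i+r^\gamma\quad(0<r\le r_0/r_i),
\end{align*}
and $\partial_tv_i-v_i''\to0$ uniformly. By interior estimates, $v_i$ converges locally uniformly to a polynomial solution $P$ of the heat equation, of degree at most $k$, with $\max_{Q_1}|P|=1$.

If $\mu_i\to\infty$, then $|P|\le r^\gamma$ on $Q_r$ for all $r>0$, which forces $P=0$. If $\mu_i$ is bounded, the functions $\mu_iv_i$ are locally bounded solutions of $\partial_ty=y''+r_i^2\lambda_ig(y)$, so $v_i\to P$ with all derivatives. Hence $\partial_\zeta^lP(0,0)=0$ for $1\le l\le k$ and $|P(0,0)|\le1/2$. So $P$ is a constant of modulus at most $1/2$. Both cases contradict $\max_{Q_1}|P|=1$.
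\end{proof}

\begin{lm}\label{lm:proper}
Let $y_i$ be $b_i$-solutions of ages in $[1,\infty]$, and let $\zeta_i\in\Omega$ be such that $j^ky_i(0,\zeta_i)$ is bounded.
\begin{itemize}
\item[(i)] If the $\zeta_i$ stay in a compact subset of $\Omega$, then $b_i$ is bounded.
\item[(ii)] If $\zeta_i$ tends to a point of $\partial\Omega$ and $y_i(0,\zeta_i)\to0$, then $c(b_i)\to0$.
\end{itemize}
\end{lm}

\begin{proof}
We again pass to subsequences freely.

(i) Suppose that $|b_i|\to\infty$, $b_i/|b_i|\to e$ and $\zeta_i\to\zeta_0\in\Omega$. By (P1), $y_i/|b_i|\to\Psi_e$ uniformly on $[-1/2,0]\times\ol\Omega$. By~\eqref{eq:zPsi} and Lemma~\ref{lm:sturm}(ii), $j^k\Psi_e(0,\zeta_0)\ne0$. This contradicts Lemma~\ref{lm:blowup}, applied to $y_i(\cdot,\zeta_i+\cdot)$.
\smallskip

(ii) The reflection $\zeta\mapsto\pi-\zeta$ only changes the signs of some components of $b$, so we may take $\zeta_i\to0$. Assume that $|y_i(0,0)|=|c(b_i)|/\sqrt2\ge\delta>0$. Then $y_i(0)$ is unbounded in $C^1$, so $|b_i|\to\infty$ and $y_i/|b_i|\to\Psi_e$ for some $e\neq0$. The function $\Psi_e(0)$ vanishes at $\zeta=0$ to order at most $d:=\max\{2k-1,0\}$. This is clear if $c(e)\ne0$, and it follows from a Vandermonde determinant otherwise.

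Put $\gamma:=d+1/2$, $Q_r^+:=[-r^2,0]\times[0,r]$ and $m_i(r):=\max_{Q_r^+}|y_i|$. Let $r_i$ maximize $m_i(r)/r^\gamma$ over $[\zeta_i,1/2]$. As in the previous proof, $r_i\to0$. With $\mu_i:=m_i(r_i)\ge\delta$ and $v_i(t,\zeta):=y_i(r_i^2t,r_i\zeta)/\mu_i$, we have
\begin{align}\label{eq:growth}
\max_{Q_1^+}|v_i|=1,\qquad\max_{Q_r^+}|v_i|\le r^\gamma\quad\big(\zeta_i/r_i\le r\le1/(2r_i)\big).
\end{align}
The boundary values $v_i(t,0)=v_i(0,0)\e^{-\omega^2r_i^2t}$ converge smoothly to a constant $\beta$. By interior and boundary estimates, $v_i$ converges locally uniformly on $(-\infty,0]\times[0,\infty)$ to a solution $P\ne0$ of the heat equation with $P(t,0)=\beta$.

Apply Liouville's theorem to the odd extension of $P-\beta$. It shows that $P$ is a polynomial of degree at most $d$, and that $P(0,\cdot)$ is a nontrivial combination of the $k+1$ monomials $1,\zeta,\zeta^3,\dots,\zeta^{2k-1}$. By Descartes' rule of signs, $j^kP(0,\zeta)\ne0$ for all $\zeta>0$.

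Let $\zeta_i/r_i\to\zeta_*\in[0,1]$. If $\zeta_*=0$, then~\eqref{eq:growth} gives $P=0$. So $\zeta_*>0$. The $k$-jets of $\mu_iv_i$ at $(0,\zeta_i/r_i)$ tend to zero. If $\mu_i\to\infty$, this contradicts Lemma~\ref{lm:blowup} with $\lambda_i=r_i^2$. If $\mu_i$ is bounded, then $v_i\to P$ smoothly near $(0,\zeta_*)$, and $\mu_i\ge\delta$ gives the contradiction $j^kP(0,\zeta_*)=0$.
\end{proof}

We now turn to solutions that satisfy the Dirichlet condition. For $m\in\N_0$, let $\M_m$ be the set of all $(a,0)$-solutions of infinite age with $a\in\R^m$. By (P1), such a solution $y$ determines its parameter $a=a(y)$. Padding $a$ with zeros, we have $\M_0\subset\M_1\subset\cdots$, and $\Theta=\{y(0):y\in\M_0\}$. Let $\Pi_N$ be the orthogonal projection onto the span of $\sin\zeta,\dots,\sin N\zeta$.

\begin{lm}\label{lm:diff}
Let $y\ne\tilde y$ be elements of $\M_m$ and put $w:=y-\tilde y$.
\begin{itemize}
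\item[(i)] There are $N$ and $C$, depending only on $m$ and $g$, such that $\norm{w(t)}_{L^\infty}\le C\norm{\Pi_Nw(0)}$ for $t\in[-2,0]$.
\item[(ii)] Suppose that $a(y)\ne a(\tilde y)$, and let $l$ be the largest index at which they differ. Then, for all sufficiently negative $t$, $w(t)$ has the same sequence of signs as $(a_l(y)-a_l(\tilde y))\sin l\zeta$. Moreover, $z(w(t))\le l-1$ for all $t$.
\item[(iii)] If $a(y)=a(\tilde y)$, then $y,\tilde y\in\M_0$.
\end{itemize}
\end{lm}

\begin{proof}
We have $\partial_tw=w''+qw$ with Dirichlet conditions, where $q=\int_0^1g'(\tilde y+\sigma w)\d\sigma$. In particular, $|q|\le\ell:=\sup|g'|$.

(i) This is the usual cone argument~\cite{MS}. Take an integer $N\ge\max\{m,\ell,1\}$ and put $H:=\norm{(1-\Pi_N)w}^2-\norm{\Pi_Nw}^2$. Then
\begin{align*}
\tfrac12\partial_tH\le-(N+1)^2\norm{(1-\Pi_N)w}^2+N^2\norm{\Pi_Nw}^2+\ell\norm{w}^2\le-(N^2+N)H.
\end{align*}
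Since $H=O(\e^{2m^2|t|})$ as $t\to-\infty$, it follows that $H\le0$. Consequently $\norm{w}\le\sqrt2\norm{\Pi_Nw}$ and $\frac12\partial_t\norm{\Pi_Nw}^2\ge-(N^2+2\ell)\norm{\Pi_Nw}^2$. This bounds $\norm{w(-3)}$ by a multiple of $\norm{\Pi_Nw(0)}$. Parabolic smoothing now gives (i).

(ii) By (P1), $\e^{l^2t}w(t)\to(a_l(y)-a_l(\tilde y))\sin l\zeta$ in $C^1$ as $t\to-\infty$. This proves the first assertion, and the second follows from Lemma~\ref{lm:sturm}(i).

(iii) Suppose that $a(y)=a(\tilde y)=a\ne0$. By (P1), $w$ is bounded, and $q(t)$ is supported where $|\Psi_{(a,0)}(t)|$ is below a fixed constant. The measure of this set tends to zero as $t\to-\infty$. So, for all sufficiently negative $t$,
\begin{align*}
\tfrac12\partial_t\norm{w}^2\le-\norm{w'}^2+\norm{q}_{L^1}\norm{w}_{L^\infty}^2\le-\tfrac12\norm{w}^2.
\end{align*}
Boundedness forces $w=0$ at these times, and hence at all times. This contradicts $y\ne\tilde y$.
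\end{proof}

\begin{lm}\label{lm:dim}
The dimension $n:=\dim\Theta$ is finite, and $\Theta$ contains a homeomorphic copy of an open $n$-dimensional cube. Moreover,
\begin{align}\label{eq:zM}
z(y(t)-\tilde y(t))\le n-1\qquad(y,\tilde y\in\M_n,\ y\ne\tilde y,\ t\in\R).
\end{align}
\end{lm}

\begin{proof}
If $\Theta$ is a singleton, there is nothing to prove. Otherwise, let $\theta,\tilde\theta\in\M_0$ and $m\ge1$ be such that $\theta(0)-\tilde\theta(0)$ has an $m$-alternation at $\zeta_1<\dots<\zeta_m$. Put $Ef:=(f(\zeta_1),\dots,f(\zeta_m))$. We claim that $E\Theta$ contains the open box with opposite corners $E\theta(0)$ and $E\tilde\theta(0)$.

Let $\eta$ be a point of this box. The linear map $\R^m\ni a\mapsto E\Psi_{(a,0)}(0)$ is invertible by~\eqref{eq:zPsi} and Lemma~\ref{lm:sturm}(ii). By (P1), the continuous map $a\mapsto E\Phi^s_{(a,0)}(0)$ differs from it by a term that is bounded uniformly in $a$ and $s$. Brouwer's theorem therefore yields parameters $a_s$, bounded in $s$, with $E\Phi^s_{(a_s,0)}(0)=\eta$. By (P3), there is $y\in\M_m$ with $Ey(0)=\eta$.

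Both $\theta-y$ and $y-\tilde\theta$ have an $m$-alternation at time $0$, and hence at all earlier times. Suppose that $a(y)\ne0$. By Lemma~\ref{lm:diff}(ii), at very negative times one of these two differences has the sequence of signs of $-\sin l\zeta$ for some $l\le m$. That function has no $m$-alternation. So $a(y)=0$ and $y(0)\in\Theta$, which proves the claim.

By Lemma~\ref{lm:diff}(i) for $\M_0$, the set $E\Theta$ is a Lipschitz image of $\Pi_N\Theta$, with $N$ depending only on $g$. Hence $m\le N$, and we may take $m$ maximal. Then the difference of two distinct elements of $\M_0$ has at most $m-1$ sign changes at every time, and so at most $m-1$ zeros in $\Omega$. Thus $E$ is injective on the compact set $\Theta$. It maps $\Theta$ homeomorphically onto a subset of $\R^m$ with nonempty interior, so $m=n$.

This proves the first two assertions, and it proves~\eqref{eq:zM} for pairs in $\M_0$. Lemma~\ref{lm:diff}(ii) and (iii) cover all other pairs.
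\end{proof}

\section{A minimal-order result for integral Lyapunov functions}

We now construct the functions $c_k$, show that they describe $\Theta$, and then turn them into an integrand. Roughly speaking, $c_k(\zeta,\xi)$ is the boundary value that a solution of infinite age must have in order to pass through the jet $\xi$ at $\zeta$.

\begin{lm}\label{lm:c}
Let $k\in\N_0$. For $s\in(1,\infty)$ and $\zeta\in\Omega$, the map $b\mapsto j^k\Phi_b^s(0,\zeta)$ is a diffeomorphism of $\R^{k+1}$. Let $c_k^s(\zeta,\cdot)$ be the last component of its inverse.
\begin{itemize}
\item[(i)] The function $c_k^s(\zeta,\xi)$ is smooth in $(s,\zeta,\xi)$, and $\partial_{\xi_k}c_k^s$ vanishes nowhere.
\item[(ii)] There is a continuous function $c_k$ with $|c_k^s-c_k|\le C_*\e^{-\omega^2s}$ on all of $\Omega\times\R^{k+1}$.
\item[(iii)] $c_k(\zeta,\xi)=0$ if and only if $\xi=j^ky(0,\zeta)$ for some $y\in\M_k$.
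\end{itemize}
\end{lm}

\begin{proof}
Let $w$ be the derivative of $\Phi_b^s$ with respect to $b$ in a direction $e\ne0$. It solves the linearized equation with the initial and boundary values of $\Psi_e$. By~\eqref{eq:zPsi} and Lemma~\ref{lm:sturm}(ii), $j^kw(0,\zeta)\ne0$. So our map is a local diffeomorphism. It is proper by Lemma~\ref{lm:proper}(i), and hence a diffeomorphism by Hadamard's theorem.

(i) Smoothness follows from (P2) and the implicit function theorem. We have $\partial_{\xi_k}c_k^s=c(e)$, where $e$ is the direction with $j^kw(0,\zeta)=(0,\dots,0,1)$. If $k=0$, then $c(e)=e\ne0$. If $k\ge1$, then $w(0)$ has a zero of multiplicity $k$. The second part of~\eqref{eq:zPsi} and Lemma~\ref{lm:sturm}(ii) then exclude $c(e)=0$.

(ii) Lemma~\ref{lm:contact} gives $|c_k^s-c_k^{\tilde s}|\le C_*\e^{-\omega^2s}$ for $\tilde s\ge s$. Let $\tilde s\to\infty$.

(iii) If $\xi=j^ky(0,\zeta)$ with $y\in\M_k$, then $|c_k^s(\zeta,\xi)|\le C_*\e^{-\omega^2s}$ by Lemma~\ref{lm:contact}. Conversely, let $c_k(\zeta,\xi)=0$, and define $b_s$ by $j^k\Phi^s_{b_s}(0,\zeta)=\xi$. These parameters are bounded by Lemma~\ref{lm:proper}(i), and $c(b_s)\to0$. So (P3) provides the required $y$.
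\end{proof}

The next identity shows that, along any solution, $c_k^s$ satisfies a scalar parabolic equation.

\begin{lm}\label{lm:identity}
Let $k\in\N_0$. There are smooth functions $A$ and $B$ of $(s,\zeta,\xi)\in(1,\infty)\times\Omega\times\R^{k+1}$ with the following property. For every $y\in C^\infty(\Omega)$, the function $C(\zeta):=c_k^s(\zeta,j^ky(\zeta))$ satisfies
\begin{align}\label{eq:identity}
\partial_sc_k^s+\nabla_\xi c_k^s\cdot j^k\big(y''+g(y)\big)=C''+AC'+B(C')^2-\omega^2C.
\end{align}
Here all coefficients are evaluated at $(s,\zeta,j^ky(\zeta))$.
\end{lm}

\begin{proof}
Fix $(s,\zeta,\xi)$, and let $\varphi:=\Phi_b^s(0)$ be the function with $j^k\varphi(\zeta)=\xi$. For $y=\varphi$, the function $C$ is the constant $c(b)$. Moreover, (P2) gives
\begin{align*}
c_k^{s+t}\big(\zeta,j^k\Phi_b^s(t,\zeta)\big)=c(b)\,\e^{-\omega^2t}.
\end{align*}
Differentiating at $t=0$ shows that, for $y=\varphi$, the left-hand side of~\eqref{eq:identity} equals $-\omega^2c(b)$.

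Now let $y$ be any smooth function with $j^ky(\zeta)=\xi$. Put $w_i:=(y-\varphi)^{(k+i)}(\zeta)$ for $i=1,2$, and $d_l:=\partial_{\xi_l}c_k^s(\zeta,\xi)$, with $d_{-1}:=0$. By comparison with $\varphi$, the left-hand side of~\eqref{eq:identity} at $\zeta$ equals
\begin{align}\label{eq:lhs}
-\omega^2C+d_kw_2+d_{k-1}w_1.
\end{align}
By the chain rule, $C'-d_ky^{(k+1)}$ depends only on $(s,\zeta,\xi)$. Likewise, $C''-d_ky^{(k+2)}$ is a polynomial of degree at most two in $y^{(k+1)}$, with coefficients that are smooth in $(s,\zeta,\xi)$. Both $C'$ and $C''$ vanish for $y=\varphi$, and $\varphi^{(k+1)}(\zeta)$ is smooth in $(s,\zeta,\xi)$. Therefore
\begin{align*}
C'=d_kw_1\qquad\text{and}\qquad C''=d_kw_2+\beta_1w_1+\beta_2w_1^2
\end{align*}
at $\zeta$, with smooth functions $\beta_1,\beta_2$ of $(s,\zeta,\xi)$. Inserting this into~\eqref{eq:lhs} gives~\eqref{eq:identity} with $A:=(d_{k-1}-\beta_1)/d_k$ and $B:=-\beta_2/d_k^2$.
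\end{proof}

\begin{thm}\label{thm:pointwise}
Assume Condition~\ref{cond}, and let $n:=\dim\Theta$ and $R\ge R_1$. Then the continuous functions $c_k$, which depend on $R$, have the following properties.
\begin{itemize}
\item[(i)] A function $y\in W^{n,\infty}(\Omega)$ belongs to $\Theta$ if and only if it satisfies~\eqref{eq:constraints}. Moreover, for given $\zeta,\xi_0,\dots,\xi_{n-1}$, there is at most one $\xi_n$ with $c_n(\zeta,\xi)=0$.
\item[(ii)] Let $y\in C^\infty([0,T]\times\ol\Omega)$ solve~\eqref{eq:rd} with $u=0$ and $|y|\le R$. Then, for all $k\in\N_0$, all $t\in[0,T]$ and both signs,
\begin{align*}
\sup_{\zeta\in\Omega}\ \pm c_k\big(\zeta,j^ky(t,\zeta)\big)\le\e^{-(k+1/2)^2t}\sup_{\zeta\in\Omega}\ \pm c_k\big(\zeta,j^ky(0,\zeta)\big).
\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
(i) Elements of $\Theta$ satisfy~\eqref{eq:constraints} by Lemma~\ref{lm:c}(iii). If $n=0$, then $\M_0$ is a singleton by~\eqref{eq:zM}, and the same lemma gives the remaining assertions. So let $n\ge1$. We proceed in three steps.
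\smallskip

\emph{Step 1.} Let $I\subset\Omega$ be compact and $\rho>0$. We show that there is a constant $C$ such that
\begin{align}\label{eq:lip}
\big|(\theta-\tilde\theta)^{(n)}(0,\zeta)\big|\le C\,\big|j^{n-1}(\theta-\tilde\theta)(0,\zeta)\big|
\end{align}
for all $\zeta\in I$ and all $\theta,\tilde\theta\in\M_n$ with $|a(\theta)|,|a(\tilde\theta)|\le\rho$.

Suppose that $\theta_i,\tilde\theta_i,\zeta_i$ violate~\eqref{eq:lip} with $C=i$, and put $w_i:=(\theta_i-\tilde\theta_i)/\|\theta_i(0)-\tilde\theta_i(0)\|$. By Lemma~\ref{lm:diff}(i), these functions are uniformly bounded on $[-2,0]\times\ol\Omega$. They solve linear equations whose potentials are bounded with all derivatives there, by (P3). So a subsequence converges in $C^\infty([-1,0]\times\ol\Omega)$ to a solution $w$ of such an equation, with $\norm{w(0)}=1$. By~\eqref{eq:zM}, $z(w(-1))\le n-1$. But $j^{n-1}w(0,\cdot)$ vanishes at a limit point of the $\zeta_i$, which contradicts Lemma~\ref{lm:sturm}(ii).

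Together with Lemma~\ref{lm:c}(iii), the estimate~\eqref{eq:lip} proves the uniqueness of $\xi_n$.
\smallskip

\emph{Step 2.} Let $y\in W^{n,\infty}(\Omega)$ satisfy~\eqref{eq:constraints}. We show that $y=\theta(0)$ for some $\theta\in\M_n$. For almost every $\zeta$, there is $\theta_\zeta\in\M_n$ with $j^n\theta_\zeta(0,\zeta)=j^ny(\zeta)$. By Lemma~\ref{lm:proper}(i), $a(\theta_\zeta)$ is essentially bounded on compact subsets of $\Omega$. Fix one such point $\zeta_0$, and put $\theta:=\theta_{\zeta_0}$ and $v:=y-\theta(0)$. Applying~\eqref{eq:lip} to $\theta_\zeta$ and $\theta$ gives $|v^{(n)}|\le C_I|j^{n-1}v|$ almost everywhere on each compact interval $I\subset\Omega$. Since $j^{n-1}v(\zeta_0)=0$, Gr\"onwall's lemma yields $v=0$.
\smallskip

\emph{Step 3.} We show that $a(\theta)=0$, so that $y\in\Theta$. Otherwise, let $l\le n$ be the largest index with $a_l(\theta)\ne0$. By the constraint of order $l-1$ and Lemma~\ref{lm:c}(iii), there is $\tilde\theta\in\M_{l-1}$ such that $\theta(0)-\tilde\theta(0)$ has a zero of multiplicity at least $l$ in $\Omega$. But $z(\theta(-1)-\tilde\theta(-1))\le l-1$ by Lemma~\ref{lm:diff}(ii). This contradicts Lemma~\ref{lm:sturm}(ii).
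\smallskip

(ii) Fix $s>1$ and put $G(t,\zeta):=\e^{\omega^2t}c_k^{s+t}(\zeta,j^ky(t,\zeta))$. By~\eqref{eq:identity}, $\partial_tG=G''+\beta G'$ for some continuous function $\beta$ on $[0,T]\times\Omega$. By Lemma~\ref{lm:proper}(ii), $G$ extends continuously by zero to $[0,T]\times\partial\Omega$. For $\delta>0$, the function $\pm G-\delta t$ cannot attain its maximum in $(0,T]\times\Omega$. Hence $\sup\pm G(t)\le\sup\pm G(0)$. Now let $s\to\infty$ and use Lemma~\ref{lm:c}(ii).
\end{proof}

We only know that $c_k$ is continuous, so we cannot differentiate an integrand built from it. The smooth functions $c_k^s$, on the other hand, produce the term $\partial_sc_k^s$ in~\eqref{eq:identity}. We remove this term by averaging over $s$.

\begin{lm}\label{lm:block}
Let $k\in\N_0$ and $\eps>0$, and fix a sign $\pm$. Then there is a nonnegative $L\in C_c^\infty(\Omega\times\R^{k+1})$ which vanishes where $\pm c_k\le\eps$ and is positive at all points of $K_{k,R}$ where $\pm c_k\ge3\eps$, such that the functional~\eqref{eq:V} satisfies
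\begin{align*}
DV(y)[y''+g(y)]\le-V(y)\qquad(y\in B_{k,R}).
\end{align*}
\end{lm}

\begin{proof}
Put $\eta:=\eps/8$, and choose $S\ge2$ such that $|c_k^s-c_k|\le\eta/2$ for all $s\ge S$. Define
\begin{align*}
U^\sigma:=\pm c_k^{S+\sigma}-2\eps+\eta\sigma\qquad(\sigma\in[0,1]).
\end{align*}
Then $U^1\ge U^0$, and $\pm c_k^{S+\sigma}\ge\eps$ wherever $U^\sigma\ge0$. So, by Lemma~\ref{lm:proper}(ii), the set
\begin{align*}
Z:=\{(\sigma,\zeta,\xi)\in[0,1]\times K_{k,R}:U^\sigma(\zeta,\xi)\ge0\}
\end{align*}
is a compact subset of $[0,1]\times\Omega\times\R^{k+1}$. Let $D_0$ bound $|A|$ and $|B|$ on $Z$, where $s=S+\sigma$. Put
\begin{align*}
\Lambda:=\max\Big\{D_0+\frac{D_0^2}{2\eta},\,\frac2\eta\Big\},\qquad F(x):=\int_0^{\max\{x,0\}}\e^{\Lambda r-1/r}\d r.
\end{align*}
The function $F$ is smooth, it is positive exactly on $(0,\infty)$, and it satisfies $F''\ge\Lambda F'$ and $F'\ge\Lambda F$.

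Let $L$ be $\int_0^1F(U^\sigma)\d\sigma$, multiplied by a nonnegative cutoff in $C_c^\infty(\Omega\times\R^{k+1})$ that equals $1$ near the projection of $Z$. The integral vanishes near every point of $K_{k,R}$ outside this projection. So the cutoff changes neither its values nor its derivatives on $K_{k,R}$. The assertions on the vanishing and positivity of $L$ follow from $|c_k^{S+\sigma}-c_k|\le\eta/2$.

Let $y\in B_{k,R}$ and write $U(\sigma,\zeta):=U^\sigma(\zeta,j^ky(\zeta))$. Since $\omega^2\ge1/4$, the identity~\eqref{eq:identity} gives, wherever $U\ge0$,
\begin{align*}
\nabla_\xi U^\sigma\cdot j^k\big(y''+g(y)\big)&\le-\partial_\sigma U+\eta+U''+D_0|U'|+D_0(U')^2-\eps/4\\
&\le-\partial_\sigma U+U''+\Lambda(U')^2-\eta/2.
\end{align*}
Multiply by $F'(U)$, which vanishes near $\partial\Omega$, and integrate over $\sigma$ and $\zeta$. After an integration by parts,
\begin{align*}
DV(y)[y''+g(y)]\le{}&\int_\Omega\big(F(U(0,\zeta))-F(U(1,\zeta))\big)\d\zeta\\
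&+\int_0^1\!\!\int_\Omega\Big(\big(\Lambda F'(U)-F''(U)\big)(U')^2-\frac\eta2F'(U)\Big)\d\zeta\d\sigma.
\end{align*}
The first integral is nonpositive because $U^1\ge U^0$. The second is at most $-V(y)$ by the choice of $F$ and $\Lambda$.
\end{proof}

We are now in a position to prove the main result.

\begin{thm}\label{thm:main}
Assume Condition~\ref{cond}, and let $n:=\dim\Theta$.
\begin{itemize}
\item[(i)] For every $R\ge R_1$ there are a nonnegative $L\in C^\infty(\ol\Omega\times\R^{n+1})$ and $\psi\in\mathcal K_\infty$ such that $V(y):=\int_\Omega L(\zeta,j^ny(\zeta))\d\zeta$ satisfies
\begin{gather}
\psi(\norm{y}_\Theta)\le V(y)\le\inf_{\theta\in\Theta}\norm{y-\theta}_{W^{n,1}},\label{eq:sandwich}\\
DV(y)\big[y''+g(y)+hu\big]\le-V(y)+\norm{h}_{W^{n,1}}|u|\label{eq:dissip}
\end{gather}
for all $y\in B_{n,R}$, $h\in W^{n,1}(\Omega)$ and $u\in\R$.
\item[(ii)] Let $0\le k<n$, and let $R$ be so large that $\Theta\subset B_{k,R/2}$. Suppose that $L\in C(\ol\Omega\times\R^{k+1})$ and that the functional~\eqref{eq:V} vanishes on $\Theta$. Then there is no $\psi\in\mathcal K_\infty$ with $V(y)\ge\psi(\norm{y}_\Theta)$ for all $y\in B_{k,R}$. This remains true if $y$ is further restricted to any $C^k$-neighborhood of $\Theta$.
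\end{itemize}
\end{thm}

\begin{proof}
(i) Let $L_1,L_2,\dots$ enumerate the integrands from Lemma~\ref{lm:block} for $k=0,\dots,n$, for both signs, and for $\eps=1,1/2,1/3,\dots$. Regard them as functions on $\ol\Omega\times\R^{n+1}$, and put
\begin{align*}
L:=\sum_{i=1}^\infty2^{-i}\big(1+\norm{L_i}_{C^i}\big)^{-1}L_i.
\end{align*}
The series converges with all derivatives, and $|\partial_{\xi_l}L|\le1$ for all $l$. Hence $|DV(y)[f]|\le\norm{f}_{W^{n,1}}$ for all $y,f\in W^{n,1}(\Omega)$. Since $B_{n,R}\subset B_{k,R}$ for $k\le n$, summing the inequalities of Lemma~\ref{lm:block} gives~\eqref{eq:dissip}.

The integrand $L$ vanishes at all common zeros of $c_0,\dots,c_n$, and it has no other zeros in $K_{n,R}$. In particular $V=0$ on $\Theta$, and the upper bound in~\eqref{eq:sandwich} follows.

The set $B_{n,R}$ is bounded in $X$. For the lower bound it therefore suffices to show that every sequence $y_i\in B_{n,R}$ with $V(y_i)\to0$ has a subsequence converging in $X$ to a point of $\Theta$. Along a subsequence, $y_i$ converges to some $y$ weakly-$*$ in $W^{n,\infty}$ and, if $n\ge1$, in $C^{n-1}$. We may also assume that $L(\zeta,j^ny_i(\zeta))\to0$ for almost every $\zeta$.

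At such a point $\zeta$, every limit point of the bounded sequence $j^ny_i(\zeta)$ is a common zero of $c_0,\dots,c_n$. By the uniqueness statement in Theorem~\ref{thm:pointwise}(i), there is only one limit point. So $y_i^{(n)}$ converges boundedly almost everywhere, necessarily to $y^{(n)}$. Thus $y_i\to y$ in $X$, and $y$ satisfies~\eqref{eq:constraints}. By Theorem~\ref{thm:pointwise}(i), $y\in\Theta$.
\smallskip

(ii) Consider the continuous map $\Theta\ni\theta\mapsto j^{k-1}\theta(\pi/2)\in\R^k$, which is constant if $k=0$. By invariance of domain, it is not injective on any open part of the $n$-dimensional cube from Lemma~\ref{lm:dim}. So there are $\theta\ne\tilde\theta$ in $\Theta$ with the same image, and $w:=\tilde\theta-\theta$ can be taken as small in $C^k$ as we like.

Choose a smooth function $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[1,\infty)$. Put
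\begin{align*}
\chi_i(\zeta):=\chi\big(i(\zeta-\pi/2)\big),\qquad y_i:=\theta+\chi_iw,\qquad\tilde y_i:=\tilde\theta-\chi_iw.
\end{align*}
For $|\zeta-\pi/2|\le1/i$ and $l\le k$, Taylor's formula gives $|w^{(l)}(\zeta)|\le i^{l-k}\norm{w}_{C^k}$. Hence $\norm{\chi_iw}_{C^k}\le C\norm{w}_{C^k}$, with $C$ depending only on $k$ and $\chi$. Also, $y_i$ and $\tilde y_i$ are pointwise convex combinations of $\theta$ and $\tilde\theta$. So, for small $w$, all these functions lie in $B_{k,R}$ and in the given neighborhood of $\Theta$.

Outside an interval of length $2/i$, the pair $y_i,\tilde y_i$ agrees with the pair $\theta,\tilde\theta$ up to order. On that interval the integrands are uniformly bounded. Therefore
\begin{align}\label{eq:swap}
V(y_i)+V(\tilde y_i)\longrightarrow V(\theta)+V(\tilde\theta)=0\qquad(i\to\infty).
\end{align}
On the other hand, $y_i$ and $\tilde y_i$ converge in $X$ to functions that equal $\theta$ on one half of $\Omega$ and $\tilde\theta$ on the other. By Lemma~\ref{lm:sturm}(ii), distinct elements of $\Theta$ agree at only finitely many points, so neither limit lies in $\Theta$. Thus $\norm{y_i}_\Theta$ and $\norm{\tilde y_i}_\Theta$ have positive limits. Together with~\eqref{eq:swap}, this rules out the lower bound.
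\end{proof}

The inequality~\eqref{eq:dissip} can be integrated along disturbed solutions. Suppose, for instance, that $h\in C_c^\infty(\Omega)$ and $r>0$. By parabolic regularity, there is $R$ such that all solutions of~\eqref{eq:rd} with $\norm{y(0)}\le r$ and $\norm{u}_\infty\le r$ lie in $B_{n,R}$ for $t\ge1$. For these solutions,
\begin{align*}
V(y(t))\le\e^{-(t-1)}V(y(1))+\norm{h}_{W^{n,1}}\norm{u}_\infty\qquad(t\ge1).
\end{align*}

Two questions remain open. First, our integrand depends on $R$, just as the Lyapunov function of~\cite{DKS} depends on a chosen radius, and we do not know whether one integrand can serve for all $R$. Second, the construction uses the zero number and so is confined to one space dimension. We do not know whether, on domains of higher dimension, every attractor has an integral Lyapunov function of some finite order.

\end{document}
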